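# The Computational-Statistical Gap in Minimum-Cut and Shortest-Path Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-confidence best arm identification in Gaussian combinatorial semi-bandits with $K$ arms and nonnegative mean costs. Call a learner $\rho$-optimal if its expected sample complexity is at most $\rho$ times the instance-specific lower bound, plus a polynomial term independent of the confidence level. Tzeng, Wang, Proutiere and Lu state such a guarantee in polynomial time for every $\rho>1$, assuming that linear objectives of either sign can be optimized over the actions. We show that being able to minimize nonnegative costs is not enough.

(i) For global minimum cuts, we attain every $\rho>1/\alpha_{\rm GW}\approx1.138$ in polynomial time, where $\alpha_{\rm GW}$ is the Goemans–Williamson constant. Any $\rho<1/\alpha_{\rm GW}$ would beat that constant for Max-Cut in randomized polynomial time.

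(ii) For shortest paths, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, polynomial time cannot attain $\rho=K^{1-\epsilon}$ in directed graphs, or any constant in undirected graphs. Given paths that cover the edges, it attains $(1+\epsilon)K$.

In each case, the most confusing parameter can be approximated efficiently, and unlimited computation attains every $\rho>1$. The gap comes from the sampling rule.

## 1 Introduction

Instance-optimal algorithms for pure exploration are organized around a max-min program, the *lower-bound problem* [GK16]. Its inner layer finds the parameter that is hardest to rule out under a given allocation of samples. Its outer layer chooses the allocation. Either layer may separate statistical optimality from polynomial time.

For combinatorial semi-bandits, Tzeng et al. [TWPL23] concentrate on the inner layer and conclude that there is essentially no gap. Their algorithm `P-FWS` treats the outer layer by Frank-Wolfe steps. It assumes an efficient linear maximization oracle for *every* objective in $\mathbb R^K$, on the grounds that the offline problem must be tractable.

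When arms carry costs, such as delays or capacities, the offline problem needs less: it minimizes a nonnegative objective. The Frank-Wolfe step *maximizes* a nonnegative objective, because it seeks an action that observes many informative arms. Could another learner do without this step? We show that it cannot, and we quantify the loss for two basic action sets.

**Best arm identification with nonnegative costs.** In each round, the learner selects an action $x\in\mathcal X\subseteq\{0,1\}^K$. For each arm $k$ of $x$, it observes an independent $\mathcal N(\mu_k,1)$ sample. The unknown vector $\mu$ lies in the set $\Lambda$ of vectors in $\mathbb R_+^K$ for which $i^\star(\mu)=\arg\min_{x\in\mathcal X}\langle x,\mu\rangle$ is unique. The learner stops after $\tau$ rounds. It is $\delta$-PAC if, for every $\mu\in\Lambda$, it stops almost surely and returns $i^\star(\mu)$ with probability at least $1-\delta$.

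Our arms are the edges of a given graph. The actions are either all *cuts* of a connected undirected graph, or all simple $s$–$t$ *paths* of a directed or undirected graph. In each case $i^\star(\mu)$ is computable in polynomial time for every $\mu\in\Lambda$.

**The lower-bound problem.** Let
$$\mathsf{Alt}(\mu)=\{\lambda\in\mathbb R_+^K:\ \langle x,\lambda\rangle\le\langle i^\star(\mu),\lambda\rangle\text{ for some action }x\ne i^\star(\mu)\}.$$
We call such an $x$ a *witness* of $\lambda$. Write $v_\lambda=(\mu-\lambda)^2/2$, coordinatewise, and set
$$F_\mu(\omega)=\inf_{\lambda\in\mathsf{Alt}(\mu)}\langle\omega,v_\lambda\rangle,\qquad T^\star(\mu)^{-1}=\max_{\omega\in\operatorname{conv}\mathcal X}F_\mu(\omega).\tag{1}$$
Every $\delta$-PAC learner has $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathsf{kl}(\delta,1-\delta)$ [GK16]. A learner that takes $\delta$ as input is **$\rho$-optimal** if it is $\delta$-PAC and
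$$\mathbb E_\mu[\tau]\le\rho\,T^\star(\mu)\ln\delta^{-1}+\Psi\qquad\text{for all }\mu\in\Lambda,\ \delta\in(0,1).\tag{2}$$
Here $\Psi$ is a fixed polynomial in $K$, $\|\mu\|_\infty$ and $\Delta_{\min}^{-1}$, and $\Delta_{\min}$ is the cost difference between the two best actions. The learner is **efficient** if its expected running time is polynomial in these quantities and $\ln\delta^{-1}$.

Theorem 4 of [TWPL23] states a guarantee of this form for every fixed $\rho>1$. Its alternatives range over $\mathbb R^K$, which gives a characteristic time $T^\circ(\mu)\ge T^\star(\mu)$.

**Minimum cuts.** Approximation ratios below are at least 1, and $\alpha_{\rm GW}\approx0.8786$.

**Theorem 1.** *Let the actions be cuts.*

*(a) An efficient $\rho$-optimal learner exists for every fixed $\rho>1/\alpha_{\rm GW}$. On planar graphs, one exists for every fixed $\rho>1$.*

*(b) If an efficient $\rho$-optimal learner exists for all graphs and a constant $\rho$, then Max-Cut on simple unweighted graphs has a randomized polynomial-time $(\rho+\epsilon)$-approximation for every fixed $\epsilon>0$.*

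Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Part (b) then excludes $\rho<17/16$, by [Hås01]. Under the Unique Games Conjecture it excludes every $\rho<1/\alpha_{\rm GW}$, by [KKMO07, MOO10], so **the gap is exactly $1/\alpha_{\rm GW}$**. A recent preprint [Ope26] states that beating $\alpha_{\rm GW}$ is NP-hard on simple unweighted graphs. With that result, the conjecture can be dropped.

**Shortest paths.** Let $D\le K$ be the largest number of arms in an action. A *covering set* is a set of at most $K$ actions that together contain every arm.

**Theorem 2.** *Let the actions be paths, give the learner a covering set, and fix $\epsilon\in(0,1)$.*

*(a) An efficient $(1+\epsilon)D$-optimal learner exists, for directed and for undirected graphs.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner is $K^{1-\epsilon}$-optimal on directed graphs.*

*(c) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner is $\rho$-optimal on undirected graphs for any constant $\rho$.*

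*Parts (b) and (c) remain true if $T^\circ$ replaces $T^\star$ in (2).*

The hard path instances satisfy all of Assumption 1 of [TWPL23], except that efficient optimization is available only for nonnegative costs. That one change moves the ratio to $K^{1-o(1)}$.

**Techniques.** A learner that stops early must play actions that are informative against many alternatives at once. We build graphs in which any such action solves a hard maximization problem (§3). For the upper bounds, we evaluate $F_\mu$ in polynomial time and show that an approximate maximization oracle loses only its own ratio (§4).

## 2 Preliminaries

We identify actions with sets of arms and write $\oplus$ for symmetric difference. We abbreviate $i^\star=i^\star(\mu)$ and $\Delta_x=\langle x-i^\star,\mu\rangle$. Throughout, $|\mathcal X|\ge2$ and the input includes a covering set $\mathcal X_0$. For cuts, vertex stars provide one.

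Algorithms read observations to finite precision, so a reduction can simulate them with negligible total variation error. The numerical steps of our learner have slack, and polynomially many bits suffice for them.

### 2.1 The lower-bound problem

The following lemma is proved in Appendix A. Part (a) shows that (1) agrees with the usual definition on $\Lambda$.

**Lemma 1.** *Let the actions be cuts or paths, and let $\mu\in\Lambda$.*

*(a) $\mathsf{Alt}(\mu)$ is the closure of $\{\lambda\in\Lambda:i^\star(\lambda)\neq i^\star\}$.*

*(b) $\Delta_{\min}^2/(2K^2)\le T^\star(\mu)^{-1}\le K\|\mu\|_\infty^2/2$.*

*(c) Every $\lambda\in\mathsf{Alt}(\mu)$ can be replaced by a vector in $[0,\|\mu\|_1]^K$ that has the same witness and is no farther from $\mu$ in any coordinate.*

For unrestricted alternatives, projection onto a halfspace gives
$$T^\circ(\mu)=\inf_{\omega\in\operatorname{conv}\mathcal X}\ \max_{x\ne i^\star}\ \frac{2}{\Delta_x^2}\sum_{k\in x\oplus i^\star}\frac1{\omega_k}.\tag{3}$$

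### 2.2 The exploration oracle

A **$\rho$-exploration oracle** is a deterministic procedure that maps each $q\in\mathbb R_+^K$ to an action $x$ with $\rho\langle q,x\rangle\ge\max_{y\in\mathcal X}\langle q,y\rangle$. Returning an action of $\mathcal X_0$ that contains the heaviest arm gives $\rho=D$.

We use the following known results.

- **(F1)** Max-Cut with nonnegative weights has a deterministic polynomial-time $\rho$-approximation for every $\rho>1/\alpha_{\rm GW}$ [GW95, MR99]. It is solvable exactly in polynomial time on planar graphs [Had75].
- **(F2)** For nonnegative weights, cuts can be listed in order of weight with polynomial delay [VY92], and so can simple paths [Law72]. In particular, $\Delta_{\min}$ is computable in polynomial time.
- **(F3)** If an $n$-vertex graph with nonnegative weights has a positive minimum cut, then $O(n^{18})$ cuts weigh at most nine times the minimum [KS96].
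- **(F4)** Given a digraph and distinct vertices $s_1,t_1,s_2,t_2$, deciding whether there are vertex-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths is NP-complete [FHW80].
- **(F5)** For every $c>0$, finding a simple path on at least $cn$ vertices in an $n$-vertex cubic Hamiltonian graph is NP-hard [BST99].

## 3 The limits of efficient sampling

The results stated in this section are proved in Appendix B.

### 3.1 Extracting an informative action

**Lemma 2.** *Fix $\epsilon\in(0,1)$. Suppose an efficient learner for cuts or paths is $\rho$-optimal with respect to $T\in\{T^\star,T^\circ\}$. Then there is a randomized algorithm that, given the graph, $\mathcal X_0$, an integer vector $\mu\in\Lambda$ and $v\in\operatorname{conv}\{v_\lambda:\lambda\in\mathsf{Alt}(\mu)\}$, returns with probability at least $2/3$ an action $x$ with*
$$\langle v,x\rangle\ge\frac{1-\epsilon}{\rho\,T(\mu)}.$$
*Its running time is polynomial in the input size and $\|\mu\|_\infty$.*

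The algorithm simulates the learner on $\mu$ and inspects the actions it plays. It remains to build instances where $T(\mu)$ is small but a large value of $\langle v,x\rangle$ is hard to find.

### 3.2 Minimum cuts

Problem (1) rewards observing the *worst* alternative well, whereas Max-Cut rewards an *average* over edges. To preserve the constant, we make each relevant alternative involve all edges of the Max-Cut instance equally.

Let $G$ be a simple graph whose maximum cut has $c^\star\ge1$ edges, and fix $\epsilon\in(0,1/2)$. Add isolated vertices so that the vertex set is $\mathbb F_p$, where $p$ is the least prime with $p\ge\max\{|V(G)|,1+2/\epsilon\}$. Build a new graph as follows.

1. For each of the $p(p-1)$ affine bijections $\varphi$ of $\mathbb F_p$, take a disjoint copy of $G$ on the vertices $(\varphi,u)$, $u\in\mathbb F_p$. Its edges are *light*.
2. For each $a\in\mathbb F_p$, join the vertices of the cluster $S_a=\{(\varphi,u):\varphi(u)=a\}$ by a path of *heavy* edges.
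3. Attach a new vertex to a vertex of $S_0$ by an edge $e_0$.

Light edges and $e_0$ have mean 1. Heavy edges have mean $H=1+\lceil2K/\epsilon\rceil$, where $K$ is the total number of edges. Heavy edges keep competitive cuts from splitting a cluster, but they place no constraint on the cuts used for exploration.

**Proposition 1.** *In this instance, $i^\star=\{e_0\}$ and*
$$(1-\epsilon)^2(p-1)c^\star\le T^\star(\mu)^{-1}\le(p-1)c^\star.$$
*The vector $v$ equal to $1/p$ on light edges and $0$ elsewhere is an average of vectors $v_\lambda$ with $\lambda\in\mathsf{Alt}(\mu)$.*

**Proof of Theorem 1(b).** Lemma 2 finds a cut with at least $(1-\epsilon)^3p(p-1)c^\star/\rho$ light edges. Its restriction to one of the $p(p-1)$ copies is a cut of $G$ with at least $(1-\epsilon)^3c^\star/\rho$ edges. Since $\epsilon$ is arbitrary, the claim follows. ∎

### 3.3 Shortest paths

**Directed graphs.** Let $(\Gamma,s_1,t_1,s_2,t_2)$ be a loopless instance of (F4), and let $r$ be its total number of vertices and edges. We define networks $\mathcal N_j$, each with a source and a sink.

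The network $\mathcal N_0$ is a single light edge, which we call *marked*. The network $\mathcal N_j$ consists of a new source $\sigma$, a new sink $\theta$, and $r$ blocks. Block $a$ contains a copy $\Gamma^a$ of $\Gamma$ and a copy of $\mathcal N_{j-1}$ with source $\sigma^a$ and sink $\theta^a$. The edges of $\Gamma^a$ are heavy. We add:

- light edges $\sigma\to\sigma^a$ and $\theta^a\to\theta$, for each $a$;
- heavy edges $t_1^a\to\sigma^a$ and $\theta^a\to s_2^a$, for each $a$;
- heavy edges $\sigma\to s_1^1$, $t_2^r\to\theta$, and $t_2^a\to s_1^{a+1}$ for $a<r$.

The light edges connect the $r$ subnetworks in parallel. If the disjoint paths exist, the heavy edges also allow them to be visited in series.

Fix $h\ge1$, and let $s,t$ be the source and sink of $\mathcal N_h$. Add an edge $e_0=(s,t)$. For every other vertex $w$, add heavy edges $s\to w$ and $w\to t$ where they are absent. Then $K=O(r^{h+1})$, and the paths with at most three edges provide a covering set. The means are 2 on marked edges, 1 on other light edges, $2h+1$ on $e_0$, and $2h+1+K$ on heavy edges.

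**Proposition 2.** *In this instance, $i^\star=\{e_0\}$. If the disjoint paths exist, then $T^\circ(\mu)\le24h^2r$. Otherwise, every action contains at most $4^h$ of the $r^h$ marked edges.*

**Proof of Theorem 2(b).** Lowering the mean of one marked edge to 1 gives an element of $\mathsf{Alt}(\mu)$. Averaging the corresponding $v_\lambda$ gives the vector equal to $1/(2r^h)$ on marked edges and $0$ elsewhere.

Suppose the disjoint paths exist. Lemma 2, with accuracy $1/2$ and $\rho=K^{1-\epsilon}$, finds an action with at least
$$\frac{r^{h-1}}{24h^2K^{1-\epsilon}}=\Omega\big(r^{\epsilon(h+1)-2}\big)$$
marked edges. Take $h=\lceil2/\epsilon\rceil$. For large $r$ this exceeds $4^h$, which is impossible when the disjoint paths do not exist. So (F4) is decided in randomized polynomial time. ∎

**Undirected graphs.** Two disjoint paths are easy to find in undirected graphs, so we start from long paths instead.

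**Proposition 3.** *Suppose an efficient learner for undirected paths is $\rho(K)$-optimal with respect to $T^\star$ or $T^\circ$. Then, in any $n$-vertex cubic Hamiltonian graph, a simple path on at least $n/(40\rho(K))-2$ vertices can be found in randomized polynomial time, where $K=O(n^2)$.*

Together with (F5), this proves Theorem 2(c).

## 4 The Design-and-Verify algorithm

Our learner estimates $\mu$ by a vector $\pi$, approximately solves (1) at $\pi$, and tests the estimate on fresh samples. In §4.1 and §4.2, $i^\star$ and $v_\lambda$ are taken at $\pi\in\Lambda$, and we set $B=\|\pi\|_1$ and $M=B^2/2$.

### 4.1 Computing the most confusing parameter

**Proposition 4.** *For cuts and for paths, there is a deterministic procedure `Confuse`$(\pi,\omega,\xi)$ that, for $\omega\in[0,1]^K$ and $\xi>0$, returns $\lambda\in\mathsf{Alt}(\pi)\cap[0,B]^K$ with $\langle\omega,v_\lambda\rangle\le F_\pi(\omega)+\xi$. Its running time is polynomial in the input size, $\|\pi\|_\infty$, $\Delta_{\min}(\pi)^{-1}$ and $\xi^{-1}$.*

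The proof is in Appendix C. For paths it uses dynamic programming over detours. For cuts it uses the observation of [TWPL23] that the Lagrange dual function is linear in the action. For $\omega>0$ and $\alpha>0$, define nonnegative edge weights
$$u_k(\alpha)=\begin{cases}\alpha\pi_k+\alpha^2/(2\omega_k),&k\in i^\star,\\[2pt] \min_{y\ge0}\{\alpha y+\omega_k(y-\pi_k)^2/2\},&k\notin i^\star.\end{cases}$$
Minimizing one coordinate at a time gives, for every action $x$,
$$\min_{\lambda\ge0}\big\{\langle\omega,v_\lambda\rangle+\alpha\langle x-i^\star,\lambda\rangle\big\}=\langle x-i^\star,u(\alpha)\rangle.\tag{4}$$
We do not seek a saddle point in $(x,\alpha)$. We choose a multiplier for which the desired action is a near-minimum cut, and then enumerate.

**Lemma 3.** *Let $F=F_\pi(\omega)$ and $U(\alpha)=\langle i^\star,u(\alpha)\rangle$, and suppose $F/8\le U(\alpha)\le F/2$. Then $i^\star$ is a minimum cut for $u(\alpha)$. Moreover, every witness $x$ of a parameter attaining $F$ satisfies $\langle x,u(\alpha)\rangle\le9U(\alpha)$.*

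### 4.2 Computing an allocation

We use two vectors: a target allocation $z$, and prices $q$ that rise on arms whose target is not being met. Below, $\Pi$ denotes Euclidean projection.

> **Algorithm 1: `Design`$(\pi)$**
>
> Set $\xi=\epsilon\Delta_{\min}(\pi)^2/(6\rho K^2)$, $R=\lceil2KM/\xi\rceil^2$, and $z_1=q_1=0$.
>
> For $n=1,\dots,R$:
> 1. Let $v_n=v_\lambda$, where $\lambda=$ `Confuse`$(\pi,z_n,\xi)$.
> 2. Let $x_n$ be the answer of the $\rho$-exploration oracle to $q_n$.
> 3. Set $z_{n+1}=\Pi_{[0,1]^K}\big(z_n+\frac{v_n-q_n}{M\sqrt R}\big)$ and $q_{n+1}=\Pi_{[0,M]^K}\big(q_n+\frac{M(z_n-x_n)}{\sqrt R}\big)$.
>
> Let $\omega=R^{-1}\sum_nx_n$ and $\lambda=$ `Confuse`$(\pi,\omega,\xi)$.
>
> Return $(x_1,\dots,x_R)$ and $\hat F=\langle\omega,v_\lambda\rangle-\xi$.

**Proposition 5.** *The output satisfies $\dfrac{1-\epsilon}{\rho\,T^\star(\pi)}\le\hat F\le F_\pi(\omega)$.*

### 4.3 The learner and its performance

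Fix $\epsilon\in(0,1/8)$. Write $\ell=\ln\delta^{-1}$ and $\|y\|_N=(\sum_kN_ky_k^2/2)^{1/2}$.

> **Algorithm 2: Design-and-Verify**
>
> For $j=1,2,\dots$, set $n_j=2^{j-1}\lceil\sqrt\ell\,\rceil$ and $b_j=\Big\lceil\frac{\sqrt{\ell+j}+\sqrt K}{1-4\epsilon}+\frac{\sqrt{n_j}+\sqrt K}{\epsilon}\Big\rceil$, and run the following phase.
>
> 1. Play each action of $\mathcal X_0$ $n_j$ times. Let $\pi_k$ be the mean of $n_j$ new samples of arm $k$, rounded down to a multiple of $1/n_j$ and replaced by 0 if negative.
> 2. If $\Delta_{\min}(\pi)<1/n_j$ or $\|\pi\|_\infty>n_j$, go to the next phase.
> 3. Run `Design`$(\pi)$ and play its list $\lceil b_j^2/(R\hat F)\rceil$ times. Let $N$ and $\hat\mu$ be the arm counts and empirical means of this step alone.
> 4. If $\|\hat\mu-\pi\|_N\le3\epsilon b_j$, stop and return $i^\star(\pi)$.

**Theorem 3.** *Let the actions be cuts or paths, with a covering set and a $\rho$-exploration oracle, where $1\le\rho\le K$. For every fixed $\epsilon'>0$, Algorithm 2 with small enough $\epsilon$ is $(1+\epsilon')\rho$-optimal. It is efficient if the oracle runs in polynomial time.*

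**Proof sketch.** The design places every alternative at $\|\cdot\|_N$-distance at least $b_j$ from $\pi$, so a wrong answer requires a large Gaussian deviation. For large $\ell$, the first phase almost always succeeds and uses about $\rho T^\star\ell$ rounds. Failed phases contribute only a polynomial term. Appendix D gives the complete proofs of Proposition 5 and Theorem 3.

The oracles of (F1) now give Theorem 1(a), and the oracle with $\rho=D$ gives Theorem 2(a). Exhaustive search is a 1-exploration oracle, so every fixed ratio above 1 is attainable with unlimited computation. The gaps of §3 are therefore purely computational.

## 5 Related Work

**Efficient pure exploration.** Jourdan et al. [JMKK21] give an asymptotically optimal semi-bandit learner using optimization oracles, and remark that they know no hardness result for the allocation problem. Tzeng et al. [TWPL23] address the inner problem that this learner leaves to an oracle. Both works assume linear optimization for objectives of either sign.

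Our proofs do not use the guarantees of [TWPL23]. The analysis of its `MCP` routine applies the Follow-the-Perturbed-Leader regret bound to multipliers chosen after the current action is seen, a case that bound does not cover. Proposition 4 is proved independently.

Chen et al. [CGL+17] and Katz-Samuels et al. [KJKJ20] give efficient algorithms when arms are sampled one at a time. There the exploration oracle is trivial, and our obstruction cannot arise. Cuvelier et al. [CCG21] study efficient optimality for regret. Max-Cut also appears in graphical bilinear bandits [RTC+21], where it makes the offline problem hard. We know of no earlier computational-statistical gap for identifying a minimum cut or a shortest path.

**Borrowed ideas.** Enumerating near-minimum cuts under a combined weight comes from multicriteria cuts and connectivity interdiction [AZ06, Zen14, HOY24]. Lemma 3 adapts it to alternatives that also raise the cost of the incumbent. The dynamic program for paths follows restricted shortest paths [Has92].

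Algorithm 1 is a primal-dual gradient method; see [KKL09] for games with approximation oracles, and [BCST23] for the Goemans–Williamson ratio in fractional cut covering. Exploring and then verifying follows [Kar16, CGL+17]. The directed construction draws on the use of (F4) for longest paths [BHK04] and on recursive substitution [KMR97].

## 6 Conclusion

An easy offline problem and an efficiently computable most confusing parameter do not suffice to close the computational-statistical gap. The learner must also find informative actions. Under the stated complexity assumptions, this costs a factor $1/\alpha_{\rm GW}$ for cuts and $K^{1-o(1)}$ for directed paths.

For undirected paths we prove that the gap is unbounded, but we do not determine its order. Proposition 3 and Theorem 3 bound it, from below and above, by the approximability of two longest-path problems.

## A Proof of Lemma 1

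(a) The set $\mathsf{Alt}(\mu)$ is closed and contains the other set. Conversely, each $\lambda\in\mathsf{Alt}(\mu)$ has a minimum-cost action $x\neq i^\star$.

We may take $x$ inclusion-minimal in $\mathcal X$. Every simple path is minimal. A non-minimal cut is a disjoint union of at least two minimal cuts, none of them costlier, and one differs from $i^\star$.

Every other action then has an arm outside $x$. Hence $x$ is the unique best action of $\lambda+\eta(\mathbf1-x)$ for every $\eta>0$.

(b) Every $\lambda\in\mathsf{Alt}(\mu)$ has $\|\lambda-\mu\|_1\ge\Delta_{\min}$, so $\|\lambda-\mu\|_2^2\ge\Delta_{\min}^2/K$. The uniform mixture of $\mathcal X_0$ has all coordinates at least $1/K$. This gives the first inequality. The second follows from $0\in\mathsf{Alt}(\mu)$.

(c) Let $x$ be a witness and $B=\|\mu\|_1$. Set $\lambda'_k=\min(\lambda_k,\mu_k)$ on $x\setminus i^\star$, $\lambda'_k=\min(\lambda_k,B)$ on $i^\star\setminus x$, and $\lambda'_k=\mu_k$ elsewhere. No coordinate moves away from $\mu$.

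If no coordinate of $i^\star\setminus x$ changed, then $x$ is still a witness. Otherwise the $\lambda'$-cost of $i^\star\setminus x$ is at least $B$ and that of $x\setminus i^\star$ is at most $B$, so again $x$ is a witness. ∎

## B Proofs of the lower bounds

### B.1 Proof of Lemma 2

Let $\eta=\epsilon/4$. Since $\mu$ is integral, $\Delta_{\min}\ge1$. Also $T^{-1}\le K\|\mu\|_\infty^2$ by Lemma 1(b). We can therefore choose a polynomially bounded $\ell=\ln\delta^{-1}$ such that
$$\delta\le\eta,\qquad\ln2\le\eta\ell,\qquad\mathbb E_\mu[\tau]\le(1+\eta)\rho T\ell.$$
Call $x$ *rich* if $\langle v,x\rangle\ge(1-\epsilon)/(\rho T)$. Suppose that under $\mu$ the learner plays a rich action with probability at most $\eta$.

Modify the learner to halt without an answer just before its first rich action. Let $N$ be the arm counts of the modified learner, and let $E$ be the event that it returns $i^\star(\mu)$. Then $\mathbb P_\mu(E)\ge1-2\eta$, while $\mathbb P_\lambda(E)\le\delta$ for every $\lambda\in\Lambda$ with a different best action. The change-of-measure inequality [KCG16, Lemma 1] gives
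$$\langle\mathbb E_\mu N,v_\lambda\rangle\ge\mathsf{kl}(\mathbb P_\mu(E),\mathbb P_\lambda(E))\ge(1-2\eta)\ell-\ln2\ge(1-3\eta)\ell.$$
By Lemma 1(a), continuity and averaging, the same bound holds with $v$ in place of $v_\lambda$. But the modified learner plays no rich action, so
$$\langle\mathbb E_\mu N,v\rangle\le\frac{1-\epsilon}{\rho T}\,\mathbb E_\mu[\tau]\le(1-4\eta)(1+\eta)\ell<(1-3\eta)\ell.$$
This is a contradiction.

Now simulate the learner for $2/\eta$ times its expected running time bound. By Markov's inequality, a rich action appears with probability at least $\eta/2$. Repeat $O(1/\eta)$ times, and return the played action with the largest $\langle v,x\rangle$. ∎

### B.2 Proof of Proposition 1

Exactly two affine bijections map a given unordered pair of $\mathbb F_p$ to another given pair. So any two clusters are joined by exactly two copies of each edge of $G$.

A cut other than $\{e_0\}$ either contains a heavy edge or separates at least $p-1$ pairs of clusters. It therefore costs at least 2, and $i^\star=\{e_0\}$.

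*The vector $v$.* Let $\lambda^a$ be $\mu$ with the light edges leaving $S_a$ set to 0. The cut around $S_a$, including the new vertex if $a=0$, then costs 0. Thus $\lambda^a\in\mathsf{Alt}(\mu)$.

Each light edge leaves two clusters, so $p^{-1}\sum_av_{\lambda^a}=v$. Every cut contains at most $c^\star$ edges of each copy of $G$. Hence
$$T^\star(\mu)^{-1}\le\max_x\langle v,x\rangle\le(p-1)c^\star.$$

*The allocation.* Fix a maximum cut of $G$, and call the copies of its edges *chosen*. Apply this bipartition in every copy, and put the new vertex opposite its neighbor. The resulting cut $x^\star$ contains $e_0$ and all chosen edges.

Let $\omega$ put mass $1-\epsilon$ on $x^\star$ and spread mass $\epsilon$ uniformly over $\mathcal X_0$. Take $\lambda\in\mathsf{Alt}(\mu)$ with witness $x$, and let $y=\lambda_{e_0}$. Then $\sum_{k\in x}\lambda_k\le y$.

If $x$ contains a heavy edge $k$, then $\lambda_k\le y$, so $(H-\lambda_k)+(y-1)\ge H-1$. Consequently,
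$$\langle\omega,v_\lambda\rangle\ge\frac\epsilon K\cdot\frac{(H-1)^2}4\ge K\ge(p-1)c^\star.$$

Otherwise $x$ contains a set $C$ of $w=2(p-1)c^\star$ chosen edges, and
$$\sum_{k\in C}(1-\lambda_k)^2+(y-1)^2\ge w-2y+(y-1)^2\ge w-3\ge(1-\epsilon)w.$$
The last step uses $p-1\ge2/\epsilon$. Since $\omega\ge1-\epsilon$ on $C\cup\{e_0\}$, we obtain $\langle\omega,v_\lambda\rangle\ge(1-\epsilon)^2(p-1)c^\star$. ∎

### B.3 Proof of Proposition 2

An all-light $s$–$t$ path has $2h+1$ edges, exactly one of them marked. It costs $2h+2$, one more than $e_0$. A path with a heavy edge costs at least $K$ more than $e_0$. Hence $i^\star=\{e_0\}$.

*The disjoint paths exist.* Any choice of source-sink paths in the $r$ subnetworks of $\mathcal N_j$ can be joined into one simple source-sink path. It visits the blocks in order, and crosses block $a$ as
$$s_1^a\leadsto t_1^a\to\sigma^a\leadsto\theta^a\to s_2^a\leadsto t_2^a.$$

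For $j\le h$ and $a\le r$, form an action that uses this series route at all levels above $j$. In every copy of $\mathcal N_j$, let it take an all-light route through the $a$-th subnetwork. These $hr$ actions cover all light edges.

Give mass $1/3$ each to $\{e_0\}$, to the uniform mixture of these actions, and to the uniform mixture of $\mathcal X_0$. In (3), an all-light path contributes at most
$$2\big(3+(2h+1)\,3hr\big)\le24h^2r.$$
A path with a heavy edge contributes at most $2\cdot3K^2/K^2=6$.

*The disjoint paths do not exist.* We show by induction that every simple path in $\mathcal N_j$, with arbitrary endpoints, contains at most $4^j$ marked edges. This is clear for $j=0$.

For $j\ge1$, a path visits blocks in increasing order, each in one stretch. A visited block other than the first and last is entered at $s_1^a$ and left at $t_2^a$. If the path met the subnetwork of that block, it would enter it from $t_1^a$ and leave it to $s_2^a$. This would give the two disjoint paths in $\Gamma^a$. So the path meets at most two subnetworks.

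Inside a subnetwork, each maximal subpath begins at that subnetwork's source or at the first vertex of the whole path. There are thus at most four such subpaths in total, which completes the induction.

Finally, deleting the first and last edges of an action other than $\{e_0\}$ leaves a simple path in $\mathcal N_h$ and removes no marked edge. ∎

### B.4 Proof of Proposition 3

*Construction.* Let $G$ be cubic and Hamiltonian, with $n$ vertices. Replace each vertex $w$ by a triangle $w^1w^2w^3$, with one original edge at each corner. Subdivide the side $w^1w^2$ into a path $R_w$ of $n$ edges. Add vertices $s,t$, the edges $sw^1$ and $w^2t$ for every $w$, and the edge $e_0=st$.

The graph has $K=O(n^2)$ edges and is 2-connected. Every other edge therefore lies on a cycle through $e_0$, which a flow computation finds. This gives a covering set.

The edges of the $n$ *short paths* $sR_wt$ have mean 1. The edge $e_0$ has mean $n+1$, and all remaining edges have mean $n+1+K$. Then $i^\star=\{e_0\}$, short paths have gap 1, and all other actions have gap at least $K$.

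*Characteristic time.* A Hamiltonian cycle of $G$ can cross each triangle in two ways, and one of them uses $R_w$. So some cycle contains every $R_w$. Deleting one $R_w$ from it and attaching $s$ and $t$ gives an action. Two such actions cover all the $R_w$.

Give mass $1/4$ each to $\{e_0\}$ and to the uniform mixtures of these two actions, of the short paths, and of $\mathcal X_0$. In (3), a short path contributes at most $2(4+2\cdot4n+8n)\le40n$. Any other action contributes at most 8. Hence $T^\star\le T^\circ\le40n$.

*Extraction.* Lowering every edge of one $R_w$ by $1/n$ gives an element of $\mathsf{Alt}(\mu)$. Averaging over $w$ gives the vector $v$ equal to $1/(2n^3)$ on the edges of the $R_w$ and 0 elsewhere.

An action contains all or none of each $R_w$. If it contains $m$ of them, then $\langle v,x\rangle=m/(2n^2)$. Lemma 2 with accuracy $1/2$ therefore finds an action with $m\ge n/(40\rho)$.

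Delete $s$ and $t$ and contract the triangles. This leaves a trail in $G$ through at least $m$ distinct vertices. Since $G$ is cubic, no vertex occurs twice in the interior of a trail. Removing its two ends leaves a simple path on at least $m-2$ vertices. ∎

## C Computing the most confusing parameter

### C.1 Proof of Lemma 3

Write $u=u(\alpha)$ and $U=U(\alpha)$. Let $\lambda$ attain $F$, with witness $x$. Evaluating the left side of (4) at $\lambda$ gives $\langle x-i^\star,u\rangle\le F$. Thus $\langle x,u\rangle\le U+F\le9U$.

Suppose some cut $y$ has $\langle y,u\rangle<U$, and let $\lambda'$ attain the minimum in (4) for $y$. That minimum is negative, so $\langle y-i^\star,\lambda'\rangle<0$ and $\lambda'\in\mathsf{Alt}(\pi)$. Consider the contributions to $\langle\omega,v_{\lambda'}\rangle$.

- For $k\in y\setminus i^\star$, the contribution is at most $u_k$, because $\alpha\lambda'_k\ge0$.
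- For $k\in i^\star\setminus y$, we have $\lambda'_k=\pi_k+\alpha/\omega_k$, and the contribution is $\alpha^2/(2\omega_k)\le u_k$.
- All other arms contribute 0.

Hence $\langle\omega,v_{\lambda'}\rangle\le\langle y,u\rangle+U<2U\le F$, contradicting the definition of $F$. ∎

### C.2 Proof of Proposition 4 for cuts

Add $\xi/(KM)$ to every coordinate of $\omega$. By Lemma 1(c), this raises $F_\pi$ by at most $\xi$. It therefore suffices to solve the problem exactly for $\omega>0$. As in Lemma 1(b),
$$F_-:=\frac{\min_k\omega_k\,\Delta_{\min}(\pi)^2}{2K}\le F\le\frac{\langle\omega,\pi^2\rangle}2=:F_+.$$

We have $2U(\alpha)\le U(2\alpha)\le4U(\alpha)$. So some integer power of 2 satisfies the hypothesis of Lemma 3. It is among the $O(1+\log(F_+/F_-))$ powers with $U(\alpha)\in[F_-/8,F_+/2]$.

For each of these, list all cuts whose $u(\alpha)$-weight is at most nine times the minimum. The minimum is positive: $i^\star$ has positive weight, and every other cut contains an edge with $\pi_k>0$. By (F2) and (F3), the listing takes polynomial time.

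For each listed $x\ne i^\star$, minimize $\langle\omega,v_\lambda\rangle$ over $\lambda\in[0,B]^K$ subject to $\langle x-i^\star,\lambda\rangle\le0$. This is a convex quadratic program. By Lemmas 1(c) and 3, the best solution found attains $F$. ∎

### C.3 Proof of Proposition 4 for paths

Write $P=i^\star=(p_0,\dots,p_m)$, and let $\lambda(Q)$ denote the length of $Q$ under $\lambda$. A *detour* is a simple path from $p_a$ to $p_b$, with $a<b$, that uses no edge of $P$ and has no interior vertex on $P$.

We claim that $\lambda\ge0$ lies in $\mathsf{Alt}(\pi)$ if and only if some detour $Q$ has $\lambda(Q)\le\lambda(P[a,b])$. Such a detour gives a witness by replacing $P[a,b]$ with $Q$.

Conversely, split a witness $x$ at its visits to $P$. To a piece $Q$ from $p_a$ to $p_b$, assign the value
$$\lambda(Q)+\lambda(P[0,a])-\lambda(P[0,b]).$$
These values sum to $\lambda(x)-\lambda(P)\le0$. Backward pieces and forward edges of $P$ have nonnegative value. All other pieces are detours, and the first piece that departs from $P$ is one. So some detour has nonpositive value, which proves the claim.

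By Lemma 1(c), there is thus an optimal $\lambda\in[0,B]^K$ that differs from $\pi$ only on $Q\cup P[a,b]$, for such a detour $Q$. Let $g=B/\lceil KB^2/\xi\rceil$. Round $\lambda$ to multiples of $g$, downward on $Q$ and upward on $P[a,b]$. This preserves feasibility and raises the objective by at most $KgB\le\xi$.

To optimize over rounded solutions, charge $\omega_k(y-\pi_k)^2/2$ for giving edge $k$ the grid length $y\in[0,B]$. For each $a<b$ and each multiple $L$ of $g$ in $[0,KB]$, compute:

1. the least charge that gives $P[a,b]$ length at least $L$;
2. the least charge of a walk from $p_a$ to $p_b$ of length at most $L$ that avoids the edges and other vertices of $P$, with each traversal given a grid length and charged separately.

Both are shortest-path computations, with nonnegative charges, on polynomially many pairs (vertex, accumulated length). Erasing loops turns the walk into a detour without increasing its length or charge. The smallest total charge therefore yields the required $\lambda$. ∎

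## D Analysis of Design-and-Verify

### D.1 Proof of Proposition 5

Projected gradient ascent with step $\eta$ satisfies
$$\sum_n\langle g_n,y-y_n\rangle\le\frac{\|y-y_1\|_2^2}{2\eta}+\frac\eta2\sum_n\|g_n\|_2^2$$
for every feasible $y$ and every sequence $(g_n)$ [Zin03]. The inequality is deterministic, so $g_n$ may depend on $y_n$. Applied to our two updates, it gives, for all $z\in[0,1]^K$ and $q\in[0,M]^K$,
$$\sum_n\langle v_n-q_n,z-z_n\rangle\le KM\sqrt R,\qquad\sum_n\langle z_n-x_n,q-q_n\rangle\le KM\sqrt R.$$
Adding the two bounds yields
$$\sum_n\Big[\langle v_n,z\rangle+\langle q-v_n,z_n\rangle+\langle q_n,x_n-z\rangle-\langle q,x_n\rangle\Big]\le2KM\sqrt R\le R\xi.$$

Let $\omega^\star$ be optimal in (1) at $\pi$. Take $z=\omega^\star/\rho$ and $q=v_\lambda$, for any $\lambda\in\mathsf{Alt}(\pi)\cap[0,B]^K$. Then:

- $\langle v_n,z\rangle\ge F_\pi(z)=1/(\rho T^\star(\pi))$;
- $\langle q-v_n,z_n\rangle\ge-\xi$, by Proposition 4;
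- $\langle q_n,x_n-z\rangle\ge0$, by the oracle guarantee.

Hence $\langle v_\lambda,\omega\rangle\ge1/(\rho T^\star(\pi))-2\xi$. By Lemma 1(c), the same bound holds for $F_\pi(\omega)$. Finally, $F_\pi(\omega)-\xi\le\hat F\le F_\pi(\omega)$, and $3\xi\le\epsilon/(\rho T^\star(\pi))$ by Lemma 1(b). ∎

### D.2 Correctness

We use only that the test in step 4 accepts when its statistic is at most $2\epsilon b_j$, and rejects when it exceeds $4\epsilon b_j$.

Condition on the history before the samples of step 3. Then $N$ is fixed, and $2\|\hat\mu-\mu\|_N^2$ is chi-squared with at most $K$ degrees of freedom. Gaussian concentration gives
$$\mathbb P\big[\|\hat\mu-\mu\|_N\ge\sqrt K+a\big]\le e^{-a^2}\qquad(a\ge0).\tag{5}$$

By homogeneity and Proposition 5, $F_\pi(N)\ge b_j^2$. If $i^\star(\pi)\ne i^\star(\mu)$, then $\mu\in\mathsf{Alt}(\pi)$, so $\|\mu-\pi\|_N\ge b_j$. Acceptance then requires
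$$\|\hat\mu-\mu\|_N\ge(1-4\epsilon)b_j\ge\sqrt K+\sqrt{\ell+j}.$$
By (5), this has probability at most $\delta e^{-j}$. The sum over $j\ge1$ is less than $\delta$. Almost sure termination follows from D.3.

### D.3 Sample complexity and running time

Let $\Delta=\Delta_{\min}(\mu)$. Unless stated otherwise, "polynomial" refers to $K$, $\|\mu\|_\infty$ and $1/\Delta$, with $\epsilon$ fixed.

*Good phases.* If $\|\pi-\mu\|_\infty\le\min\{1,\Delta/(2K)\}$, then $i^\star(\pi)=i^\star(\mu)$ and $\Delta_{\min}(\pi)\ge\Delta/2$. By Proposition 5 and Lemma 1(b), in that case $R+1/\hat F\le P$ for a polynomial $P$. Set
$$\kappa=\min\Big\{1,\frac{\epsilon\Delta}{2K^2},\frac\epsilon{\sqrt{KP}}\Big\},\qquad Q=\max\Big\{\frac2\Delta,\ \|\mu\|_\infty+1,\ \frac8{\kappa^2}\Big\}.$$
Call phase $j$ *good* if
$$n_j\ge Q,\qquad\|\pi-\mu\|_\infty\le\kappa,\qquad\|\hat\mu-\mu\|_N\le\epsilon b_j.$$
The first two conditions ensure that step 3 is reached, and that it takes at most $b_j^2/\hat F+R\le Pb_j^2$ rounds. Hence $\|\pi-\mu\|_N\le\kappa b_j\sqrt{KP}\le\epsilon b_j$. A good phase therefore stops.

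For $n_j\ge Q$, the rounding error in step 1 is at most $\kappa/2$. The Gaussian tail bound and (5) show that a phase, once reached, fails to be good with probability at most
$$2Ke^{-n_j\kappa^2/8}+e^{-n_j}\le3Ke^{-n_j/Q}.$$
For $n_j<Q$ the right side exceeds 1, so it is a valid bound for every $j$.

*All other phases.* We have $\ell\le n_j^2$ and $j\le n_j$. Together with the check in step 2, this bounds the number of rounds and of arithmetic and oracle steps in phase $j$ by $W(Kn_j)$, for a fixed increasing polynomial $W$.

Phase $j+1$ is run only if phase $j$ was not good. So everything other than a good first phase has expected cost at most
$$\sum_{j\ge1}3Ke^{-n_j/Q}\cdot2W(2Kn_j)\le6K\sum_{n\ge1}W(2Kn)e^{-n/Q}.$$
This is polynomial and independent of $\delta$. Adding $W(Kn_1)$ proves the claim on running time.

*A good first phase.* The quantities $\sqrt{F_\pi(\omega)}$ and $\sqrt{F_\mu(\omega)}$ are the $\|\cdot\|_\omega$-distances from $\pi$ and $\mu$ to the same set. For $\omega\in[0,1]^K$, they differ by at most $\kappa\sqrt{K/2}\le\epsilon T^\star(\mu)^{-1/2}$, by Lemma 1(b). Thus $T^\star(\pi)\le T^\star(\mu)/(1-\epsilon)^2$, and
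$$1/\hat F\le\rho T^\star(\mu)/(1-\epsilon)^3.$$

The phase takes at most $Kn_1+R+b_1^2/\hat F$ rounds, where $b_1^2\le\ell/(1-4\epsilon)^2+O(K(1+\ell^{3/4}))$. Combining the bounds, for some polynomial $A$,
$$\mathbb E_\mu[\tau]\le\frac{\rho\,T^\star(\mu)\,\ell}{(1-\epsilon)^3(1-4\epsilon)^2}+A\,(1+\ell^{3/4}).$$

Finally,
$$A\ell^{3/4}\le\epsilon T^\star(\mu)\ell+\frac{A^4}{(\epsilon T^\star(\mu))^3},$$
and the last term is bounded by a polynomial, by Lemma 1(b). For small enough $\epsilon$, this is (2) with ratio $(1+\epsilon')\rho$, which proves Theorem 3. ∎
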